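# Distributed generalized Nash equilibrium seeking in strongly monotone games: finite but exponentially long trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the distance travelled by the fixed-step algorithms of Yang, Xu, He and Cao, which seek a generalized Nash equilibrium (GNE) through event-triggered coding-decoding (ETCD) communication on a connected undirected graph. The games have a strongly monotone Lipschitz pseudo-gradient, closed convex private sets, and $m$ shared affine constraints satisfying Slater's condition. We construct quadratic games in which the trajectory length and the scaled codeword traffic are at least a constant times $2^{m/16}$ times the initial distance to equilibrium. Conversely, we prove that every trajectory with summable errors has finite length, without assuming a potential or an error bound. Under exact communication the length is $O(m^4 4^m)$ times the initial distance, so the worst-case ratio is $2^{\Theta(m)}$. Strong monotonicity cannot be weakened to monotonicity: with linear costs and one shared constraint, the exact iteration can converge along a path of infinite length.

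**Keywords** noncooperative games, event-triggered communication, trajectory length, lower bounds, nonexpansive maps

## 1 Introduction

When selfish agents share limited resources, a GNE can be computed by letting neighbors exchange estimates of the decisions and of the resource prices. For strongly monotone games, operator splitting gives algorithms of this kind with fixed step sizes [2, 3]. Yang et al. [1] added an ETCD scheme, in which a receiver builds its copy of a state by accumulating integer codewords multiplied by summable scales. They proved convergence with and without overrelaxation.

Their scheme raises a geometric question. If the codewords come from a finite alphabet and the scales and thresholds are summable, then the trajectory must have finite length. However, the Fejér argument in [1] bounds only the sum of the *squared* steps. In [1, Appendix D] the squares are dropped, which produces a length bound with a constant independent of the dimensions. Summability of the unsquared steps is asserted again in the proof of [1, Theorem 2]. This slip is harmless for convergence, but it leaves open whether the stronger statements hold.

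Linear convergence gives finite length and underlies finite-bit designs such as [4]. With coupling constraints it is known under additional regularity [5, 6]. Without such regularity, the closest results concern self-contracted curves. Manselli and Pucci [7] bounded the length of quasiconvex steepest descent curves by a mean-width argument. This was extended to proximal and gradient algorithms [8–10] and to almost self-contracted curves [11]. We also recall unpublished work of Angel, Bubeck, Merchán Rodríguez and Nazarov, which we have not consulted, giving exponentially long convex gradient curves and an upper bound of base 4. We claim no improvement for gradient curves. These results do not cover the algorithms of [1], whose prices can spiral and whose iteration map is only known to be nonexpansive relative to consensus states.

The contributions are as follows. (1) The dimension-free bound is false: the length can exceed the initial distance by a factor exponential in $m$, and it can be infinite without strong monotonicity. (2) In strongly monotone games, the length is finite under all summable errors, and its worst case under exact communication is singly exponential in $m$. (3) The main tool is a Lipschitz Lyapunov function that decreases in proportion to the step length. It extends the Manselli–Pucci argument to resolvents of angle-bounded monotone operators.

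**Notation.** Norms are Euclidean, and $\|v\|_\Psi^2=v^{\mathrm T}\Psi v$. $N_\Omega$ is the normal cone of $\Omega$. Vector inequalities, minima and $[\cdot]_+$ are componentwise. The symbols $C$ and $O(\cdot)$ denote constants that depend only on the graph and the parameters in Assumptions 2 and 4. They never depend on $n$, $m$, or the other game data.

## 2 Problem formulation

### 2.1 Game formulation

Each of $N\ge2$ agents chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$, subject to $Ax\le b$. Here $A=[A_1,\dots,A_N]\in\mathbb R^{m\times n}$, $m\ge1$, and $b=\sum_i b_i$. Put $\Omega=\prod_i\Omega_i$ and $F=\mathrm{col}(\nabla_{x_i}J_i)$.

**Assumption 1.** Each $\Omega_i$ is nonempty, closed and convex, each $J_i$ is convex and continuously differentiable in $x_i$, and Slater's condition holds.

**Assumption 2.** $F$ is $\mu$-strongly monotone and $\mu_\ell$-Lipschitz on $\mathbb R^n$, and $\|A_i\|\le\bar a$ for a fixed $\bar a\ge1$.

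The variational GNE $x^*$ is then unique. It is characterized by the existence of a multiplier $\lambda^*$ with

$$0\in F(x^*)+A^{\mathrm T}\lambda^*+N_\Omega(x^*),\qquad 0\in b-Ax^*+N_{\mathbb R^m_+}(\lambda^*).\tag{1}$$

### 2.2 Communication network and algorithm

**Assumption 3.** The weighted communication graph is undirected and connected.

Write its Laplacian as $L=D^{\mathrm T}D$, where $D$ is the weighted incidence matrix. Set $\mathbf L=L\otimes I_n$ and $\mathbf D=D\otimes I_m$. Agent $i$ stores an estimate $\mathbf x^i\in\mathbb R^n$, a multiplier $\lambda_i$, and the $i$th block of $\mathbf D^{\mathrm T}y$, where $y$ is an edge variable. The matrix $\mathcal M$ extracts each agent's own decision from $\mathbf x=\mathrm{col}(\mathbf x^i)$. Define

$$\mathbf F(\mathbf x)=\mathrm{col}(\nabla_{x_i}J_i(\mathbf x^i)),\qquad H(\mathbf x)=\mathcal M^{\mathrm T}\mathbf F(\mathbf x)+c\mathbf L\mathbf x,$$

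and let $\mathbf A=\mathrm{diag}(A_i)$, $\mathbf b=\mathrm{col}(b_i)$ and $\boldsymbol\Omega=\{\mathbf x:\mathcal M\mathbf x\in\Omega\}$.

With exact communication, a round of [1, Algorithm 2] maps $\omega=(\mathbf x,y,\boldsymbol\lambda)$ to $T\omega=(\hat{\mathbf x},\hat y,\hat{\boldsymbol\lambda})$, where

$$\begin{aligned}
\hat{\mathbf x}&=\mathrm{proj}_{\boldsymbol\Omega}\big(\mathbf x-\boldsymbol\tau(H(\mathbf x)+\mathcal M^{\mathrm T}\mathbf A^{\mathrm T}\boldsymbol\lambda)\big),\qquad \hat y=y+\delta\mathbf D\boldsymbol\lambda,\\
\hat{\boldsymbol\lambda}&=\big[\boldsymbol\lambda+\boldsymbol\sigma\big(\mathbf A\mathcal M(2\hat{\mathbf x}-\mathbf x)-\mathbf b-\mathbf D^{\mathrm T}(2\hat y-y)\big)\big]_+ .
\end{aligned}\tag{2}$$

Here $\boldsymbol\tau=\mathrm{diag}(\tau_iI_n)$ and $\boldsymbol\sigma=\mathrm{diag}(\sigma_iI_m)$. Put $r=\mathrm{Id}-T$ and $T_\alpha=\mathrm{Id}-\alpha r$. The case $\alpha>1$ is [1, Algorithm 3]. Writing out the projections gives

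$$\Psi r(\omega)=\begin{bmatrix}H(\mathbf x)+\mathcal M^{\mathrm T}(\mathbf A^{\mathrm T}\hat{\boldsymbol\lambda}+\xi)\\-\mathbf D\hat{\boldsymbol\lambda}\\ \mathbf b-\mathbf A\mathcal M\hat{\mathbf x}+\mathbf D^{\mathrm T}\hat y-\nu\end{bmatrix},\qquad
\Psi=\begin{bmatrix}\boldsymbol\tau^{-1}&0&-\mathcal M^{\mathrm T}\mathbf A^{\mathrm T}\\0&\delta^{-1}I&\mathbf D\\-\mathbf A\mathcal M&\mathbf D^{\mathrm T}&\boldsymbol\sigma^{-1}\end{bmatrix},\tag{3}$$

with $\xi\in N_\Omega(\mathcal M\hat{\mathbf x})$ and $0\le\nu\perp\hat{\boldsymbol\lambda}\ge0$. Summing the first row over the agents cancels the Laplacian term. Therefore

$$\mathbf F(\mathbf x)+\mathbf A^{\mathrm T}\hat{\boldsymbol\lambda}+\xi=O(\|r(\omega)\|),\qquad \mathbf L\mathbf x=O(\|r(\omega)\|).\tag{4}$$

We use two facts from [2, Theorem 1 and Lemma 3]; see also [1, Lemmas 2 and 6].

- $T$ has a fixed point, and every fixed point has the form $(\mathbf1\otimes x^*,y^*,\mathbf1\otimes\lambda^*)$ with (1).
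- Let $c>c_0:=(\mu_\ell^2/\mu+\mu_\ell)/q_2(L)$, where $q_2(L)$ is the second smallest eigenvalue of $L$. There is $\mu_c>0$, depending only on $\mu,\mu_\ell,c$ and the graph, such that $\langle H(\mathbf x)-H(\mathbf x'),\mathbf x-\mathbf x'\rangle\ge\mu_c\|\mathbf x-\mathbf x'\|^2$ whenever $\mathbf L\mathbf x'=0$.

On such pairs $H$ is thus $\beta$-cocoercive, with $\beta=\mu_c/(\mu_\ell+c\|L\|)^2$.

**Assumption 4.** We have $c>c_0$, $\Psi\succeq\vartheta I\succ0$ whenever all $\|A_i\|\le\bar a$, and $1\le\alpha<2-1/(2\beta\vartheta)$.

For any $c>c_0$ and $\alpha\in[1,2)$, this holds for small enough step sizes. It is the condition used in [1], except that our $\beta$ accounts for the Lipschitz constant of the consensus term.

Subtract two instances of (3) and pair the result with $T\omega-T\omega'$. The skew terms cancel and the normal cones are monotone. If $\mathbf L\mathbf x'=0$, cocoercivity then yields

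$$\langle r(\omega)-r(\omega'),\omega-\omega'\rangle_\Psi\ge\Big(1-\frac1{4\beta\vartheta}\Big)\|r(\omega)-r(\omega')\|_\Psi^2 .$$

Consequently, for such pairs,

$$\|T_\alpha\omega-T_\alpha\omega'\|_\Psi^2\le\|\omega-\omega'\|_\Psi^2-C^{-1}\|r(\omega)-r(\omega')\|^2.\tag{5}$$

### 2.3 Length and traffic

A *run* is a sequence $\omega_{k+1}=T_\alpha\omega_k+e_k$. It is *exact* if all $e_k=0$. Let $\omega^*$ be a fixed point nearest to $\omega_0$, with multiplier $\lambda^*$, and define

$$\mathcal L=\sum_{k\ge0}\|\omega_{k+1}-\omega_k\|,\qquad R=\|\omega_0-\omega^*\|,\qquad E=\sum_{k\ge0}\|e_k\|.$$

In a *coded run*, the terms $\mathbf L\mathbf x$ and $\mathbf D\boldsymbol\lambda$ in (2) are evaluated at a copy $\zeta_k=\zeta_{k-1}+s_k\chi_k$ of $(\mathbf x_k,\boldsymbol\lambda_k)$, with $\zeta_{-1}=0$. In each round, an agent forms the differences between its estimate and multiplier and their previous copies. If their squared sup norms sum to at least $B_k^2$, its block of the codeword $\chi_k$ consists of these differences, divided by $s_k$ and rounded to integers. Otherwise it is silent and the block is zero. Hence

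$$\|\zeta_k-(\mathbf x_k,\boldsymbol\lambda_k)\|_\infty\le\max\{B_k,s_k\},\qquad \|e_k\|\le C\sqrt{n+m}\,\max\{B_k,s_k\}.\tag{6}$$

**Assumption 5.** The thresholds $B_k$ and scales $s_k$ are positive and summable.

The *traffic* $\mathcal T=\sum_{k\ge1}s_k\|\chi_k\|$ is the length of the decoded trajectory.

## 3 Reduction to a price iteration

For $p\in\mathbb R^m$, let $x(p)$ be the unique solution of $0\in F(x)+A^{\mathrm T}p+N_\Omega(x)$. This map is $\|A\|/\mu$-Lipschitz. Define

$$\mathcal G(p)=\gamma\big(b-Ax(p)\big)+N_{\mathbb R^m_+}(p),\qquad \gamma=\alpha\Big/\sum_i\sigma_i^{-1}.$$

For points $g_i\in\mathcal G(p_i)$, write $P(i,j)=\langle g_i,p_i-p_j\rangle$ and $Q(i,j)=P(i,j)+P(j,i)$.

**Lemma 1.** Let Assumptions 1 and 2 hold, and put $\theta=1+\mu_\ell/(2\mu)$. Then $Q(i,j)\ge\gamma\mu\|x(p_i)-x(p_j)\|^2$, and

$$P(i,k)\ge P(i,j)+P(j,k)-\theta\big(Q(i,j)+Q(j,k)\big).\tag{7}$$

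*Proof.* Put $X_i=x(p_i)$ and $\Phi_i=\gamma\langle p_i,b-AX_i\rangle$. The normal cone inequality at $p_i$, followed by the variational inequality defining $X_j$, gives

$$P(i,j)\ge\Phi_i-\Phi_j+\gamma\langle A^{\mathrm T}p_j,X_i-X_j\rangle\ge\Phi_i-\Phi_j+\gamma\langle F(X_j),X_j-X_i\rangle .$$

Adding the same inequality for $(j,i)$ proves the first claim. Summing around a triangle and using monotonicity of $F$ gives

$$P(i,k)+P(k,j)+P(j,i)\ge\gamma\langle F(X_k)-F(X_j),X_j-X_i\rangle\ge-\frac{\mu_\ell}{2\mu}\big(Q(i,j)+Q(j,k)\big),$$

which is (7). ∎

Inequality (7) is a form of angle-boundedness [12]. By Lemma 1 and continuity of $x(\cdot)$, the operator $\mathcal G$ is maximally monotone. The *price map* $S=(\mathrm{Id}+\mathcal G)^{-1}$ is therefore nonexpansive [13], and it fixes $\lambda^*$.

Along an orbit $p_j=S^jp_0$ we take $g_j=p_{j-1}-p_j\in\mathcal G(p_j)$. Expanding the square shows that

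$$\|p_{j-1}-p_{j-1+a}\|^2-\|p_j-p_{j+a}\|^2=2Q(j,j+a)+\|g_j-g_{j+a}\|^2.\tag{8}$$

In particular, $\|g_j\|$ is nonincreasing. The next two lemmas hold for the resolvent of any maximally monotone operator on $\mathbb R^m$ that satisfies (7) with $\theta\ge1$ and has a zero $\lambda^*$.

**Lemma 2.** There is $K\ge1$, depending only on $\theta$, such that every orbit and every $h\ge1$ satisfy

$$\mathrm{diam}\{p_0,\dots,p_h\}\le K\|p_0-p_h\|,\qquad \max_{1\le j\le h}j\|g_j\|\le K\|p_0-p_h\|.$$

*Proof.* See Appendix A.

The second estimate is a discrete counterpart of the regularizing effect of angle-bounded semigroups, which we recall as due to Baillon.

**Lemma 3.** There are a number $\eta\in(0,1)$, depending only on $K$ and $m$ and satisfying $\eta\ge C^{-m^2}$, and a 2-Lipschitz function $W\ge0$ on $\mathbb R^m$, such that $W(\lambda^*)=0$ and

$$W(p)-W(Sp)\ge\eta\|p-Sp\|\qquad\text{for all }p.$$

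*Proof.* Fix $p\ne Sp$ and put $G_t=p-S^tp$. By Lemma 2, $G_t\neq0$ for $t\ge1$. We first show that these chords lie uniformly inside a half-space.

Let $\rho(t)=\|G_{|t|}\|^2$ for integers $t$. Nonexpansiveness gives

$$2\langle G_s,G_u\rangle\ge\rho(s)+\rho(u)-\rho(u-s).$$

Interpolate $G$ and $\rho$ linearly between integers, and set $Y_t=\int_0^tG_u\,du$ and $I(t)=\int_0^t\rho(u)\,du$. For positive integers $s,t$, integration in $u$ yields

$$2\langle G_s,Y_t\rangle\ge t\rho(s)+I(t)-I(s)-I(t-s).$$

Since $I$ is odd, these terms cancel when we exchange $s,t$ and add:

$$2\langle G_s,Y_t\rangle+2\langle G_t,Y_s\rangle\ge t\rho(s)+s\rho(t).\tag{9}$$

Consider a finite sum $v=\sum c_tG_t$ with $c_t>0$, and put $a_t=c_t\|G_t\|$. Multiply (9) by $c_sc_t$ and sum. Lemma 2 gives $\|Y_t\|\le Kt\|G_t\|$, so

$$\sum ta_t^2\le\Big(\sum tc_t\Big)\Big(\sum c_s\rho(s)\Big)\le2\Big\langle v,\sum c_tY_t\Big\rangle\le2K\|v\|\sum ta_t .$$

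Thus some $a_t\le2K\|v\|$. Deleting that term leaves a sum of norm at most $(1+2K)\|v\|$, to which the same argument applies. If there are at most $m+1$ terms, we obtain $\sum a_t\le\|v\|/\varepsilon$, where $\varepsilon=(1+2K)^{-m-1}$.

By Carathéodory's theorem, the convex hull of the vectors $G_t/\|G_t\|$ is at distance at least $\varepsilon$ from zero. Hence a unit vector $\phi_0$ satisfies $\langle\phi_0,G_t\rangle\ge\varepsilon\|G_t\|$ for all $t\ge1$. For $\|\phi-\phi_0\|\le\varepsilon/2$, Lemma 2 then gives $\langle\phi,G_t\rangle\ge\varepsilon\|G_1\|/(2K)$.

Following the mean-width idea of [7], define

$$W(p)=\mathbb E\sup_{t\ge0}\langle\phi,S^tp-\lambda^*\rangle,$$

where $\phi$ is uniform in the ball of radius 2. This function is 2-Lipschitz because $S$ is nonexpansive, and nonnegative because $\mathbb E\phi=0$. Replacing $p$ by $Sp$ never increases the supremum. It lowers it by at least $\varepsilon\|G_1\|/(2K)$ with probability at least $(\varepsilon/4)^m$. Take $\eta=(\varepsilon/4)^m\varepsilon/(2K)$. ∎

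The last lemma of this section connects the distributed algorithm to $S$.

**Lemma 4.** Let Assumptions 1–4 hold. For any run, let $p_j=S^j\lambda_{1,0}$ be the orbit of agent 1's initial multiplier. Put $V=\|r(\omega_0)\|$ and $\Lambda_h=\sum_{j=1}^h\|g_j\|$. Then $\|g_1\|\le CV$, and for all $h\ge1$,

$$\|\lambda_{1,h}-p_h\|+\Big(\sum_{k<h}\|r(\omega_k)\|^2\Big)^{1/2}\le C\Big(V+\sqrt{V\Lambda_h}+\sum_{k<h}\|e_k\|\Big).$$

*Proof.* See Appendix B.

## 4 Lower bounds

### 4.1 Exponentially long trajectories

**Lemma 5.** For every $m\ge1$ there is a polygonal path $0=q_0,q_1,\dots,q_J$ in $\mathbb R^m_+$, with nonzero steps $d_l=q_l-q_{l-1}$, such that

$$\langle d_l,q_j-q_l\rangle\ge0\quad(j\ge l),\qquad \sum_l\|d_l\|\ge\tfrac13\,2^{m/16}\|q_J\|>0.\tag{10}$$

*Proof.* We maintain a path that satisfies the first condition, lies in a box, and joins the corner $0$ to another corner. Let $w_l$ be the maximum of $\langle d_l,q_l-z\rangle$ over $z$ in the box, and let $w=\sum_lw_l$. Start with the segment $[0,1]$, for which $w=1$.

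Reflect the box in the coordinates where the two end corners differ. This maps the path to a congruent one with the end corners exchanged. Concatenate 16 copies, alternating between the path and its reflection, and add 16 coordinates with range $[0,2\sqrt w]$. During step $l$ of copy $i$, increase the $i$th new coordinate by $w_l/\sqrt w$. After copy $i$, insert a step that increases only this coordinate, by $\sqrt w$.

The first condition in (10) persists within each copy and holds for the inserted steps. Now compare step $l$ of a copy with any vertex beyond that copy. The old coordinates contribute at least $-w_l$, and the new coordinate contributes at least $(w_l/\sqrt w)\sqrt w=w_l$. So the condition holds throughout.

Each $w_l$ at most doubles, and each inserted step contributes $2w$. Thus $w$ grows by a factor of at most 64, while the length grows by a factor of at least 16. Also $\|q_J\|^2\le2\sum_l\langle d_l,q_l\rangle\le2w$. After $t=\lfloor(m-1)/16\rfloor$ stages, the ratio of the length to $\|q_J\|$ is at least $2^t/\sqrt2$. Set the unused coordinates to zero. ∎

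**Theorem 1.** Fix a graph, parameters and sequences satisfying Assumptions 3–5. For every $m\ge1$ there is a game satisfying Assumptions 1 and 2, with separable quadratic costs and orthants as private sets, for which $\omega_0=0$ gives $R>0$ and

$$\mathcal L\ge C^{-1}2^{m/16}R\ \text{ in the exact run},\qquad \min\{\mathcal L,\mathcal T\}\ge C^{-1}2^{m/16}(R+E)\ \text{ in the coded run}.$$

*Proof.* Take a dilation of the path in Lemma 5, a vector $\bar q$ that dominates its vertices, and small numbers $a_l>0$. Let all $b_i=0$. The first two agents have $\Omega_1=\mathbb R^J_+$, $\Omega_2=\mathbb R^m_+$, and

$$\begin{aligned}
J_1&=\tfrac\mu2\|x_1\|^2-\sum_la_l\langle d_l,q_l\rangle x_{1,l},& A_1&=[a_1d_1,\dots,a_Jd_J],\\
J_2&=\tfrac\mu2\|x_2\|^2+\langle\bar q,x_2\rangle,& A_2&=-I_m.
\end{aligned}$$

Every other agent has $\Omega_i=\mathbb R_+$, $J_i=\mu x_i^2/2$ and $A_i=0$. Taking $x_2$ large verifies Slater's condition. For $p\le\bar q$,

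$$Ax(p)-b=\mu^{-1}\sum_la_l^2\,[\langle d_l,q_l-p\rangle]_+\,d_l.\tag{11}$$

By (10), $x(q_J)=0$. Hence $(0,0,\mathbf1\otimes q_J)$ is a fixed point and $R\le\sqrt N\|q_J\|$.

By (6), $E$ and the norms of all decoding errors are bounded by a number $\bar E$ that does not depend on the dilation or on the $a_l$. Let $\varepsilon=\min_l\|d_l\|/12$. Choose the dilation so that $\|q_J\|\ge\bar E$ and $\varepsilon\ge(C+1)\bar E$, with $C$ from Lemma 4.

We next choose the $a_l$ in order, together with times $0=t_0<\dots<t_J$, so that

$$\|S^{t_l}0-q_l\|<\varepsilon.\tag{12}$$

Suppose (12) holds below index $l$ when $a_l=\dots=a_J=0$. By continuity, it persists for all sufficiently small $a_l>0$. The earlier terms in (11) vanish on the segment $[q_{l-1},q_l]$ by (10). With the later coefficients still zero, the orbit of $q_{l-1}$ therefore stays on this segment and converges to $q_l$. Nonexpansiveness now supplies $t_l$.

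All the $a_l$ can be chosen below any prescribed bound, and $V=\|r(0)\|$ tends to zero with them. By Lemma 3, $\Lambda_h\le2\|q_J\|/\eta$, uniformly in $h$ and the $a_l$. We may thus arrange $C(V+\sqrt{V\Lambda_h})\le\varepsilon$ for all $h$.

By Lemma 4, both $\lambda_{1,t_l}$ and its decoded copy are within $3\varepsilon$ of $q_l$. Each therefore travels at least $\frac12\sum_l\|d_l\|$, and (10) completes the proof. ∎

**Remark 1.** The number of decision coordinates in this example is exponential in $m$. The length bounds in Section 5 are independent of that number.

### 4.2 Infinite length without strong monotonicity

Let $m=1$ and all $b_i=0$. Agent 1 chooses $(u,w,t)\in\Omega_1\subset\mathbb R^3$ and has cost $t$. The shared constraint is $w\le0$. The other agents have $\Omega_i=\{0\}$, $J_i=0$ and $A_i=0$.

Let $\mathcal O$ consist of the compact convex sets $\Omega_1$ that contain $0$ in their interior and on which every minimizer of $t$ has $w>0$. This family is nonempty and open in the Hausdorff metric.

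**Theorem 2.** Let Assumptions 3 and 4 hold, for any reference values of $\mu$ and $\mu_\ell$. For every $\Omega_1\in\mathcal O$, the exact run from $0$ converges to a fixed point. For a dense $G_\delta$ subset of $\mathcal O$, its length is infinite.

*Proof.* Since $F$ is constant, $H$ is $\beta$-cocoercive on all pairs, so (5) holds on all pairs. Compactness and Slater's condition give a fixed point. Thus the run converges and $\|r(\omega_k)\|_\Psi$ is nonincreasing [13].

Finitely many iterates depend continuously on $\Omega_1$, so each set $\{\mathcal L>M\}$ is open. By Baire's theorem, it suffices to prove that each is dense.

Take $\Omega_1\in\mathcal O$ and a solution $(x^*,\lambda^*)$ of (1), omitting the other agents' zero decisions. Then $\lambda^*>0$ and $w^*=0$. For small $\varepsilon>0$, let

$$I_0=\{x^*+(u,0,-\varepsilon):|u|\le\varepsilon\}.$$

Choose $x^\circ$ in the relative interior of $I_0$, different from the limiting decision of the run on $\mathrm{conv}(\Omega_1\cup I_0)$. Tilt $I_0$ into a segment $I_a$ by the map $x^\circ+(u,0,0)\mapsto x^\circ+u(1,a,-\lambda^*a)$, and put $\Omega^a=\mathrm{conv}(\Omega_1\cup I_a)$.

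The function $t+\lambda^*w$ is constant on $I_a$ and larger by at least $\varepsilon$ on $\Omega_1$. For $a\ne0$, the point $x^\circ$ is the only point of $I_a$ with $w=0$, and $\lambda^*$ is the only $\lambda$ making $t+\lambda w$ constant on $I_a$. So $(x^\circ,\lambda^*)$ is the unique solution of (1). Since $y_k\in\mathrm{ran}\,\mathbf D$, the run on $\Omega^a$ converges to $\omega^\circ=(\mathbf1\otimes x^\circ,0,\lambda^*\mathbf1)$.

There is a closed $\Psi$-ball about $\omega^\circ$, with radius $\rho$ independent of small $a$, on which $\hat{\boldsymbol\lambda}>0$ and the projected decision lies in the relative interior of $I_a$. Indeed, the point $v$ to be projected is close to $x^\circ-\tau_1(0,\lambda^*,1)$. Its projection $X$ on the line through $I_a$ is close to $x^\circ$. The gap $\varepsilon$ and compactness give $\langle v-X,z-X\rangle<0$ for all $z\in\Omega_1$, so $X$ is also its projection on $\Omega^a$. Shrink the ball so that it excludes the limit of the run for $a=0$.

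On this ball $\nu=0$, and the normal vectors in (3) are orthogonal to $I_a$. Subtracting (3) at $\omega^\circ$ and using (4) gives

$$\langle r(\omega),T\omega-\omega^\circ\rangle_\Psi=c\langle\mathbf L\mathbf x,\hat{\mathbf x}\rangle=O(\|r(\omega)\|^2).$$

Each step inside the ball therefore lowers $\|\omega-\omega^\circ\|_\Psi^2$ by at most $C\|r(\omega)\|^2$.

Fix $0<\varsigma<\rho/4$. At some time, the run for $a=0$ is outside the ball and has $\|r\|_\Psi<\varsigma$. The same holds for small $a\ne0$. That run later enters the ball at radius at least $\rho/2$, stays there, and converges to the center. Hence $\rho^2/4\le C\varsigma\mathcal L$. Since $\varepsilon$ and then $\varsigma$ were arbitrarily small, density follows. ∎

## 5 Upper bounds

**Theorem 3.** Under Assumptions 1–4, every run with $E<\infty$ satisfies

$$\mathcal L\le C^{m^2}(R+E).$$

In particular, every coded run satisfying Assumption 5 has finite length and finite traffic.

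*Proof.* Fix an integer $h\ge1$. Let $k_0=0$, and let $k_{i+1}$ minimize $\|r(\omega_k)\|$ over $k_i+h\le k<k_i+2h$. Write $V_i=\|r(\omega_{k_i})\|$ and $z_i=\lambda_{1,k_i}$. Let $\ell_i$ be the length of the first $k_{i+1}-k_i$ steps of the $S$-orbit of $z_i$. Its first $2h$ steps have length at most $2\ell_i$. Put

$$Z_i=V_i+\sqrt{V_i\ell_i}+\sum_{k_i\le k<k_i+2h}\|e_k\|.$$

Lemmas 3 and 4, applied from time $k_i$, give

$$\sqrt h\,V_{i+1}\le CZ_i,\qquad W(z_{i+1})\le W(z_i)-\eta\ell_i+CZ_i,\qquad \sum_{k_i\le k<k_{i+1}}\|r(\omega_k)\|\le C\sqrt h\,Z_i.$$

Let $\bar V,\bar\ell,\bar Z$ be the sums over any finite initial range of $i$. Both $V_0$ and $W(z_0)$ are $O(R)$, and each error is counted at most twice. Hence

$$\bar V\le CR+Ch^{-1/2}\bar Z,\qquad \eta\bar\ell\le C(R+\bar Z),\qquad \bar Z\le\bar V+\sqrt{\bar V\bar\ell}+2E.$$

Young's inequality yields $\bar Z\le C\eta^{-1}(R+E+h^{-1/2}\bar Z)$. With $h=\lceil(2C/\eta)^2\rceil$ we obtain $\bar Z\le2C\eta^{-1}(R+E)$. Therefore $\mathcal L\le C\eta^{-2}(R+E)$. The claim about traffic follows from (6). ∎

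Consequently, finite alphabets and summable scales are compatible on every such game.

**Corollary 1.** Under Assumptions 1–4 there is an integer $\bar K$, depending only on $n$, $m$, the graph and the fixed parameters, with the following property. For every game and initial state, some sequences satisfying Assumption 5 keep all codeword entries in $[-\bar K,\bar K]$.

*Proof.* Set $\iota_k=\|(\mathbf x_k,\boldsymbol\lambda_k)-\zeta_{k-1}\|_\infty$ and $B_k=s_k=\iota_k/\bar K+2^{-k}$. This bounds the codewords. By (6), $\iota_k\le\|\omega_k-\omega_{k-1}\|+s_{k-1}$ for $k\ge1$. Apply Theorem 3 with the errors after time $h$ set to zero. The sum $\Sigma=\sum_{k\le h}s_k$ then satisfies $\Sigma\le2+(\iota_0+C'R+C'\Sigma)/\bar K$, where $C'$ may also depend on $n$ and $m$. Take $\bar K\ge2C'$. ∎

These sequences depend on the run and use network-wide information, so the corollary is an existence statement. For exact runs, the dependence on $m$ can be reduced to match Theorem 1 up to the base of the exponential.

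**Theorem 4.** Under Assumptions 1–4, every exact run satisfies $\mathcal L\le Cm^44^mR$. Hence, for a fixed graph and fixed parameters, the supremum of $\mathcal L/R$ over exact runs with $m$ shared constraints is $2^{\Theta(m)}$.

*Proof.* See Appendix C.

**Remark 2.** The results of [7–10] cannot be applied directly even to the price map. Take $\Omega=\mathbb R^2$, $A=aI$, and an affine $F$ whose linear part is $\mu_\ell$ times the rotation by $\arccos(\mu/\mu_\ell)$. As $a\to0$, orbits near a positive multiplier approach logarithmic spirals whose length is $\mu_\ell/\mu$ times their initial radius. For large $\mu_\ell/\mu$, these spirals are not self-contracted.

## 6 Conclusion

In strongly monotone games, the convergence results of [1] can be strengthened to absolute summability of the steps. The resulting bound must grow exponentially with the number of shared constraints, and it fails for merely monotone games. Under exact communication, exponential growth is the true order. For arbitrary summable errors, the worst-case value of $\mathcal L/(R+E)$ lies between $C^{-1}2^{m/16}$ and $C^{m^2}$, and we have not closed this gap.

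## Appendix A Proof of Lemma 2

Write $\Delta=\|p_0-p_h\|$ and $d=\mathrm{diam}\{p_0,\dots,p_h\}$.

*The diameter.* We may assume $d>2\Delta$. In the following three sums, indices are taken modulo $h$ in $\{1,\dots,h\}$:

$$\bar P(a)=\sum_iP(i,i+a),\qquad \bar Q(a)=\sum_iQ(i,i+a),\qquad U(a)=\sum_i\|p_i-p_{i+a}\|^2.$$

For $0<a<h$, the pairs have ordinary lag $a$ or $h-a$. Telescoping (8) gives

$$2\bar Q(a)\le\|p_0-p_a\|^2-\|p_{h-a}-p_h\|^2+\|p_0-p_{h-a}\|^2-\|p_a-p_h\|^2\le4\Delta d.$$

By (7), $\bar P(2a)\ge2\bar P(a)-2\theta\bar Q(a)$. Choosing $a$ to maximize $\bar P$ shows that $\bar P\le4\theta\Delta d$.

The cyclic increments $p_{i-1}-p_i$ equal $g_i$, except for a discrepancy of norm $\Delta$ at $i=1$. Therefore

$$\bar P(-1)\le-U(1)+\Delta d,\qquad U(a+1)\le U(a)+U(1)+2\bar P(a)+2\Delta d.$$

Since $\bar P(1)+\bar P(-1)=\bar Q(1)\ge0$, we get $U(1)\le5\theta\Delta d$, and then $U(a)\le15\theta a\Delta d$.

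By nonexpansiveness, $d=\|p_0-p_a\|$ for some $0<a<h$. Every pair of lag $h-a$ is at distance at least $\|p_a-p_h\|\ge d-\Delta$. Every pair of lag $a$ is at distance at least

$$\|p_{h-a}-p_h\|\ge\|p_{h-a}-p_0\|-\Delta\ge d-2\Delta.$$

Hence $h(d-2\Delta)^2\le U(a)\le15\theta h\Delta d$, which gives $d\le19\theta\Delta$.

*The speed.* Indices are now ordinary integers. Let $M=\max_{j\le h}j\|g_j\|$ be attained at $j$. If $j\le64\theta$, then $M\le64\theta d$. Otherwise put $t=\lfloor j/3\rfloor\ge j/4$, and choose a power of two $a$ with $1/(32\theta)<a/t\le1/(16\theta)$.

For each $t<i\le2t$, bisect $[i,i+a]$ repeatedly down to unit intervals, applying (7) at each split. Each unit interval contributes

$$P(l,l+1)=\|g_{l+1}\|^2+Q(l,l+1)\ge\|g_{3t}\|^2.$$

In the sum over $i$, an error term $Q(l,l+a')$ with dyadic lag $a'<a$ occurs at most $a/a'$ times. By (8), $\sum_{l>t}Q(l,l+a')\le a'^2\|g_t\|^2/2$. It follows that

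$$t\|g_t\|d\ge\sum_{t<i\le2t}P(i,i+a)\ge ta\|g_{3t}\|^2-\tfrac\theta2a^2\|g_t\|^2.$$

Now $\|g_t\|\le M/t$ and $\|g_{3t}\|\ge M/(4t)$. Thus $Md\ge M^2a/(32t)$, and $M\le1024\theta d$. ∎

## Appendix B Proof of Lemma 4

*The initial state.* Apply (3) and (4) at $\omega_0$. Put $X=\mathcal M\hat{\mathbf x}$, $\underline\lambda=\min_i\hat\lambda_i$ and $\bar\nu=\sum_i\nu_i$. Connectivity gives

$$\mathbf x_0=\mathbf1\otimes X+O(V),\qquad \boldsymbol\lambda_0=\mathbf1\otimes\underline\lambda+O(V).$$

So $F(X)+A^{\mathrm T}\underline\lambda+\xi=O(V)$, and strong monotonicity yields $X=x(\underline\lambda)+O(V)$.

Summing the last row of (3) over the agents gives $b-Ax(\underline\lambda)-\bar\nu=O(V)$. Since $0\le\bar\nu\perp\underline\lambda\ge0$, the set $\mathcal G(\underline\lambda)$ contains a vector of norm $O(V)$. Hence $\|\underline\lambda-S\underline\lambda\|=O(V)$, and so $\|g_1\|=O(V)$.

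*A reference sequence.* Choose nonnegative diagonal matrices $\Theta_i$ with $\sum_i\Theta_i=I$ and $\Theta_i\bar\nu=\nu_i$. For $j\ge1$, write

$$X_j=x(p_j),\qquad g_j=\gamma(b-AX_j-v_j),\qquad 0\le v_j\perp p_j\ge0.$$

There is a unique $\tilde y_j\in y_0+\mathrm{ran}\,\mathbf D$ with

$$(\mathbf D^{\mathrm T}\tilde y_j)_i=A_i(X_j)_i-b_i+\Theta_iv_j+\frac{g_j}{\alpha\sigma_i},$$

because the right sides sum to zero. Define $\tilde\omega_j=(\mathbf1\otimes X_j,\tilde y_j,\mathbf1\otimes p_j)$. The estimates above give $v_1=\bar\nu+O(V)$. Together with the last row of (3), they yield $\tilde\omega_1=\omega_0+O(V)$.

At $\tilde\omega_j$, the map (2) leaves the first two blocks unchanged and returns

$$\hat\lambda_i=[p_j-g_j/\alpha-\sigma_i\Theta_iv_j]_+.\tag{B1}$$

Complementarity shows that $r(\tilde\omega_j)=O(\|g_j\|)$.

Let $\varrho_j=\|g_{j+1}-g_j\|+\|X_{j+1}-X_j\|$. Both $v_{j+1}-v_j$ and $\tilde y_{j+1}-\tilde y_j$ are $O(\varrho_j)$. At a cost of $O(\varrho_j)$, replace $g_j$ by $g_{j+1}$ and $v_j$ by $\min\{v_j,v_{j+1}\}$ in (B1). Since $\alpha\ge1$, the vector $p_j-g_{j+1}/\alpha$ is a convex combination of $p_j$ and $p_{j+1}$. It is thus nonnegative and orthogonal to that minimum, so the modified right side of (B1) equals $p_j-g_{j+1}/\alpha$. Therefore

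$$T_\alpha\tilde\omega_j=\tilde\omega_{j+1}+O(\varrho_j).$$

Lemma 1 and (8) with $a=1$ give $\varrho_j^2\le C\|g_j\|(\|g_j\|-\|g_{j+1}\|)$. By Cauchy–Schwarz, $\sum_{j\le h}\varrho_j\le C\sqrt{V\Lambda_h}$.

*Comparison.* The reference estimates are in consensus, so (5) applies. With $d_k=\|\omega_k-\tilde\omega_{k+1}\|_\Psi$ and $f_k=C(\|e_k\|+\varrho_{k+1})$, it gives

$$d_{k+1}\le\big(d_k^2-C^{-1}\|r(\omega_k)-r(\tilde\omega_{k+1})\|^2\big)^{1/2}+f_k.$$

Thus $d_k\le Z:=d_0+\sum_{j<h}f_j$ for $k\le h$, and

$$C^{-1}\|r(\omega_k)-r(\tilde\omega_{k+1})\|^2\le d_k^2-d_{k+1}^2+2Zf_k.$$

The right sides sum to at most $3Z^2$ over $k<h$. Finally, $\sum_{j\le h}\|r(\tilde\omega_j)\|^2\le CV\Lambda_h$ and $\|p_{h+1}-p_h\|\le CV$. These estimates prove the lemma. ∎

## Appendix C Proof of Theorem 4

We sample the run whenever its speed halves. A subsequence of the samples is almost self-contracted, in the spirit of [11], and a mean-width argument then applies.

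*Sampling.* By (5), $\|\omega_k-\omega^*\|\le CR$ and $r(\omega_k)\to0$. Set $k_0=0$ and $V_l=\|r(\omega_{k_l})\|$, where $k_{l+1}$ is the first $k>k_l$ with $\|r(\omega_k)\|\le V_l/2$. Put

$$h_l=k_{l+1}-k_l,\qquad z_l=\lambda_{1,k_l},\qquad \varepsilon_l=\sqrt{h_l}\,V_l,\qquad \Delta_l=\|z_l-S^{h_l}z_l\|.$$

The $S$-orbit of $z_l$ has steps at most $CV_l$. By Lemma 4, stage $l$ of the run therefore has length at most $Ch_lV_l$, and

$$\|z_{l+1}-S^{h_l}z_l\|\le C\varepsilon_l.\tag{C1}$$

For $j\le h_l$, Lemma 2 bounds the $j$th step of that orbit by $C\min\{V_l,\Delta_l/j\}\le C\sqrt{V_l\Delta_l/j}$. Its first $h_l$ steps thus have length at most $C\sqrt{h_lV_l\Delta_l}$. Every residual in the stage is at least $V_l/2$, so Lemma 4 gives $h_lV_l\le C(V_l+\sqrt{h_lV_l\Delta_l})$. Hence

$$h_lV_l\le C(V_l+\Delta_l)\le CR.\tag{C2}$$

In particular, $\sum_l\varepsilon_l\le C\sum_l\sqrt{RV_l}\le CR$.

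For $i<i'$, put $\varepsilon(i,i')=\sum_{i\le l<i'}\varepsilon_l$. By (C1) and nonexpansiveness, $\|z_l-S^{k_l-k_i}z_i\|\le C\varepsilon(i,i')$ for $i\le l\le i'$. Lemma 2 and (C2) now imply

$$h_lV_l\le C\big(\|z_i-z_{i'}\|+\varepsilon(i,i')\big)\qquad(i\le l<i').\tag{C3}$$

Let $u\ge1$, $j\ge i'+u$ and $t=k_{i'}-k_i$. Then

$$\|S^tz_j-z_j\|\le CtV_j\le C\sum_{i\le l<i'}2^{l-j}h_lV_l.$$

Combining this with (C3) and $\|S^tz_i-S^tz_j\|\le\|z_i-z_j\|$ yields

$$\|z_{i'}-z_j\|\le\|z_i-z_j\|+C2^{-u}\|z_i-z_{i'}\|+C\varepsilon(i,i').\tag{C4}$$

Set $d=m+1$ and $\kappa=1/(20d^2)$. With $C\ge1$ from (C4), choose an integer $u=O(\log d)$ such that $C2^{-u}\le\kappa$, and define

$$w_i=\big(z_{ui},\,C\kappa^{-1}\varepsilon(0,ui)\big)\in\mathbb R^d.$$

This sequence has diameter $O(m^2R)$. For $i<i'<j$, write $a=w_{i'}-w_i$ and $b=w_j-w_i$, and let $a_0,b_0$ be their first $m$ coordinates. By (C4), $\|b_0-a_0\|\le\|b_0\|+2\kappa\|a\|$. The last coordinate of $a$ lies between zero and that of $b$. Consequently,

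$$\langle a,b\rangle\ge-\frac{\|a\|\|b\|}{10d^2},\qquad \|a\|\le4\|b\|.\tag{C5}$$

*Mean width.* Fix $i$ with $w_{i+1}\ne w_i$. Let $\mathcal U$ be the set of unit vectors along $w_i-w_j$, $j>i$. By (C5), a nonnegative combination of at most $d+1$ vectors $f_s\in\mathcal U$ satisfies

$$\Big\|\sum c_sf_s\Big\|^2\ge\Big(\frac1{d+1}-\frac1{10d^2}\Big)\Big(\sum c_s\Big)^2\ge\frac1{3d}\Big(\sum c_s\Big)^2.$$

Carathéodory's theorem gives two consequences. First, some unit vector $\phi_0$ satisfies $\langle\phi_0,f\rangle\ge(3d)^{-1/2}$ on $\mathcal U$. Second, by (C5) again, every vector of norm at most one in the closed cone generated by $\mathcal U$ belongs to

$$\mathcal Z=\{\phi:\|\phi\|\le1,\ \langle\phi,f\rangle\ge-d^{-3/2}/5\ \text{ for all }f\in\mathcal U\}.$$

The same is true of the dual cone. By Moreau's decomposition, $\mathcal Z-\mathcal Z$ contains the unit ball. The Rogers–Shephard inequality [14] states that $\mathrm{vol}(\mathcal Z-\mathcal Z)\le\binom{2d}{d}\mathrm{vol}(\mathcal Z)$ for a convex body $\mathcal Z\subset\mathbb R^d$. Thus $\mathcal Z+\phi_0/d$ occupies at least a fraction $4^{-d}/3$ of the ball of radius $1+1/d$. On this translate, $\langle\phi,f\rangle\ge d^{-3/2}/3$ for all $f\in\mathcal U$.

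For $\phi$ uniform in that ball, the numbers $\mathcal W_i=\mathbb E\sup_{j\ge i}\langle\phi,w_j-w_0\rangle$ lie in $[0,Cm^2R]$. The preceding estimate and (C5) give

$$\mathcal W_i-\mathcal W_{i+1}\ge\tfrac1{36}\,4^{-d}d^{-3/2}\|w_{i+1}-w_i\|.$$

Summing over $i$ and applying (C3) to each group of $u$ stages, we obtain

$$\mathcal L\le C\sum_lh_lV_l\le Cu\sum_i\|w_{i+1}-w_i\|\le Cm^44^mR.$$

The matching exponential lower bound is Theorem 1. ∎
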